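# What an Eigengap of the Power Mean Laplacian Certifies

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single graph, a large gap after the $k$-th Laplacian eigenvalue is evidence of $k$ clusters. We ask what such a gap means for the power mean Laplacian $L_p$ of a multilayer graph, which need not be the Laplacian of any graph. We show that a large ratio $\lambda_{k+1}/\lambda_k$ always forces the spectral embedding to be clustered if and only if $0<|p|\le 1$. For $0<p\le1$ it certifies $k$ clusters. For $-1\le p<0$ it certifies a larger number, which we determine exactly: it is $\lfloor (k+1)^2/4\rfloor$ for two layers and $2^{k-1}$ for many layers. For $|p|>1$, two layers can place an arbitrary point configuration below an arbitrarily large gap. For every real $p$ we give a corrected gap that does certify clusters, and we prove that its exponents are optimal.

## 1 Introduction

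A multilayer graph is often clustered by merging its layers into one matrix and applying spectral clustering to the result. Convex combinations of the layers are studied in [4]. Mercado, Gautier, Tudisco and Hein [1] merge the normalized Laplacians by a matrix power mean $L_p$. They analyze it in expectation under block models and report their best results for $p=-10$. Concentration bounds were added in [2] and a semi-supervised version in [3]. These guarantees assume that clusters have been planted. They do not say what can be concluded from the spectrum of $L_p$ on a given graph.

For one layer the usual diagnostic is the eigengap [6], and much theory supports it. Spectral gaps were linked to metastable sets in [7]. Higher-order Cheeger inequalities produce $k$ sparse cuts from $k$ small eigenvalues [8, 10], recently with the sharp dependence on $k$ [9]. Low-energy functions are close to step functions [10], and the structure theorems of [11, 12] place the bottom eigenvectors near cluster indicators when $\lambda_{k+1}$ dominates the $k$-way expansion. These results concern one graph Laplacian. We know of no counterpart for $L_p$.

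In this paper we determine, for every real $p$, what an eigengap of $L_p$ implies without any generative model. The problem is set up in Section 2 and answered in Section 3. For $0\le p\le1$ it reduces to a single graph. The new phenomena occur outside this range.

For $p<0$, the bottom eigenspace is approximately spanned by sparse cuts from different layers. These cuts may cross, so the number of clusters can exceed the number of eigenvectors. Intersections of layer partitions have been observed in experiments with other multiplex methods [5]; we find their exact worst-case number. For $|p|>1$, the way the layers disagree can itself create a gap, with an arbitrary embedding below it.

All positive results follow from one rounding statement for several Laplacians at once, given in Section 4.

## 2 Eigengaps and clustered embeddings of multilayer graphs

Let $W^{(1)},\dots,W^{(T)}$ be symmetric nonnegative weight matrices on a set $V$ of $n$ vertices, with loops allowed. We assume that the layers share a positive degree matrix $D$, so that cluster indicators mean the same thing in every layer. Section 4 gives the version without this assumption. Write

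$$L^{(t)}=I-D^{-1/2}W^{(t)}D^{-1/2},\qquad \chi_S=D^{1/2}\mathbf 1_S,\qquad \operatorname{vol}S=\|\chi_S\|^2 .$$

The conductance of $S$ in layer $t$ is

$$\phi_t(S)=\frac{\langle\chi_S,L^{(t)}\chi_S\rangle}{\min\{\operatorname{vol}S,\operatorname{vol}(V\setminus S)\}}.$$

The orthogonal projector onto a subspace $Z$ is $P_Z$. A family of sets is *laminar* if any two members are nested or disjoint.

### 2.1 The power mean Laplacian

**Definition 1** ([1]). Let $\varepsilon=0$ if $p>0$, and let $\varepsilon>0$ if $p\le0$. Then

$$L_p=\Big(\frac1T\sum_{t}(L^{(t)}+\varepsilon I)^p\Big)^{1/p}\quad(p\ne0),\qquad L_0=\exp\Big(\frac1T\sum_t\log(L^{(t)}+\varepsilon I)\Big).$$

Let $\varepsilon=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L_p$. Fix $2\le k<n$ with $\lambda_k<\lambda_{k+1}$. Let $U$ be the span of the first $k$ eigenvectors, which contains $\chi_V$, and put

$$\gamma=\lambda_k/\lambda_{k+1}.$$

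### 2.2 Measuring how clustered an embedding is

For a partition $\mathcal P$ of $V$ let $Z_{\mathcal P}=\operatorname{span}\{\chi_C:C\in\mathcal P\}$, and define

$$\Delta_m=\min_{|\mathcal P|\le m}\ \max_{u\in U,\ \|u\|=1}\operatorname{dist}(u,Z_{\mathcal P})^2 .$$

The optimal degree-weighted $m$-means cost of the spectral embedding lies between $\Delta_m$ and $k\Delta_m$. For regular layers and $m=k$, this is the cost minimized by Algorithm 1 of [1].

**Definition 2.** The *certified number of clusters* $m_*(p,k,T)$ is the least $m$ such that $\gamma\to0$ implies $\Delta_m\to0$ along every sequence of $T$-layer graphs and shifts. It is $\infty$ if no such $m$ exists.

## 3 What the eigengap certifies

We first treat the powers for which a gap implies clusters, then those for which it does not, and finally the optimality of the bounds. All proofs are in the Appendix.

### 3.1 Case 1: The gap implies clusters

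Define

$$N(k,T)=\max\Big\{\prod_{t=1}^T(a_t+1)\ :\ a_t\in\mathbb Z_{\ge0},\ \sum_t a_t=k-1\Big\}.$$

Thus $N(k,1)=k$ and $N(k,2)=\lfloor(k+1)^2/4\rfloor$, and $N(k,T)=2^{k-1}$ when $T\ge k-1$. Layers made of disjoint cliques already show that this many clusters can be needed.

**Lemma 1.** For all $k$ and $T$ there is a regular $T$-layer graph such that, for every $p<0$ and $\varepsilon>0$,

$$\lambda_2=\lambda_k\le T^{1/|p|}\varepsilon,\qquad\lambda_{k+1}=1+\varepsilon,$$

while $\Delta_{N(k,T)-1}$ is a positive number independent of $p$ and $\varepsilon$.

Our main theorem shows that no more are needed, even when the individual layers have no gap of their own. Define the *corrected gap*

$$
g_p=\begin{cases}
2^{p-1}\lambda_k/\lambda_{k+1}^{\,p}, & p>1,\\[2pt]
\gamma^{p}, & 0<p\le1,\\[2pt]
\log(\lambda_k/\varepsilon)\big/\log(\lambda_{k+1}/\varepsilon), & p=0,\\[2pt]
T\gamma^{|p|}, & -1\le p<0,\\[4pt]
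T\,\dfrac{\lambda_2-\kappa}{\lambda_{k+1}-\kappa}\Big(\dfrac{\lambda_k}{\lambda_2}\Big)^{|p|}, & p<-1,
\end{cases}
$$

where $\kappa=(1-1/|p|)\varepsilon$.

**Theorem 1.** Let $p\in\mathbb R$ and suppose that $\eta=3200\,k^7g_p<1$. Then there are sets $S_1,\dots,S_{k-1}$ such that $Z=\operatorname{span}\{\chi_V,\chi_{S_1},\dots,\chi_{S_{k-1}}\}$ satisfies

$$\|P_U-P_Z\|^2\le\eta .$$

Moreover:

1. If $p\ge0$, the sets form a laminar family and $\frac1T\sum_t\phi_t(S_j)\le2\eta$ for every $j$. In particular $\Delta_k\le\eta$.
2. If $p<0$, each $S_j$ can be assigned to a layer $t$ with $\phi_t(S_j)\le2\eta$, so that the sets assigned to any one layer form a laminar family. In particular $\Delta_{N(k,T)}\le\eta$.

The bound does not depend on $n$ or on the sizes of the clusters. We have not optimized the factor $3200k^7$, and we do not claim that the dependence on $k$ is sharp.

Algorithm 1 of [1] uses as many centers as eigenvectors. By Lemma 1 and Theorem 1, a gap justifies this for $0<p\le1$. It does not justify it for $p<0$ once $k\ge3$ and $T\ge2$.

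The term $\kappa$ makes the theorem meaningful for the shift $\varepsilon=\log(1+|p|)$ used in [1]. For the graph of Lemma 1 with that shift,

$$g_p\le T\varepsilon\,\big(T^{1/|p|}-1+1/|p|\big)\to0\qquad\text{as }p\to-\infty .$$

### 3.2 Case 2: The gap carries no cluster information

For $|p|>1$ and for $p=0$, a small $\gamma$ does not make $g_p$ small. The next theorem shows that some correction is unavoidable. Convergence of subspaces means convergence of their projectors.

**Theorem 2.** In each of the following situations there is a sequence of two-layer graphs and shifts, on a fixed vertex set, along which $\gamma\to0$ and $U$ has the stated limit.

1. Let $p>1$, and let $Y\subsetneq\mathbb R^{r}$ be any subspace of dimension $k\ge2$ containing $\mathbf 1$. Then $U\to Y\oplus\{0\}\subset\mathbb R^r\oplus\mathbb R^{r-k}$.
2. Let $p<-1$, let $Y\subsetneq\mathbb R^{r}$ be any subspace of dimension $s\ge1$, and let $k=2s+1$. Then $U\to\mathbb R^{s+1}\oplus Y$.
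3. Let $p<-2$, $r\ge3$ and $k=3$, and let $y\in\mathbb R^r$ be any nonzero vector orthogonal to $\mathbf 1$. Then $U\to\operatorname{span}\{(\mathbf 1,\mathbf 1),(\mathbf 1,-\mathbf 1),(y,-y)\}$, with regular layers.
4. Let $p=0$ and $k=3$, and let $n\ge4$ be even. Then $U$ is constant and embeds $V$ as a regular $n$-gon, with regular layers.

In items 1 and 2, the $r$ vertices carrying $Y$ have equal degrees.

The limits in items 2 and 3 also occur as $p\to-\infty$ with $\varepsilon=\log(1+|p|)$. In that case $\lambda_k-\varepsilon\to0$ and $\lambda_{k+1}-\varepsilon\ge1-o(1)$.

In item 1 the arbitrary configuration occupies almost all of the volume. In item 2 it occupies a vanishing fraction of the volume but supports $s$ full dimensions of $U$. In item 3, which includes $p=-10$, it involves every vertex.

The mechanism is suggested by Kato's theorem [13]: as $p\to+\infty$ the power mean intersects the low spectral subspaces of the layers, and as $p\to-\infty$ it adds them. These are the AND and OR of [1]. If two subspaces are tilted slightly against each other, their intersection and their sum depend on the direction of the tilt, which is arbitrary. Theorem 2 shows that this effect is already present for every $|p|>1$.

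**Corollary 1.** For all $k\ge2$ and $T\ge1$,

$$m_*(p,k,T)=\begin{cases}k,&0<p\le1,\\ N(k,T),&-1\le p<0.\end{cases}$$

For every other real $p$ we have $m_*(p,3,2)=\infty$.

### 3.3 Optimality of the corrected gap

**Theorem 3.**

1. For every $p$ there are $c_p>0$ and two-layer examples with $k=2$ and $0<g_p\to0$ such that $\Delta_2\ge c_p\,g_p$.
2. For $p>1$, the exponent $p$ of $\lambda_{k+1}$ in $g_p$ cannot be lowered. For $p<-1$, the exponent $|p|$ of $\lambda_k/\lambda_2$ cannot be lowered. This holds even if any fixed number of clusters and any constant factor are allowed.
3. For $-1\le p<0$, any bound $\Delta_2\le C(T)\gamma^{|p|}$ valid for $k=2$ has $C(T)=\Omega(T)$.

## 4 Rounding a subspace to cuts from several layers

Given a vector $\psi$ with positive entries, call a symmetric matrix $A$ *$\psi$-admissible* if its off-diagonal entries are nonpositive and $A\psi\ge0$ entrywise. Products of vectors are taken entrywise.

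**Proposition 1.** For $t=1,\dots,T$ let $A_t$ be positive definite and $\psi_t$-admissible. Let $U_0\subsetneq U\subsetneq\mathbb R^n$ be subspaces with $\dim U=k\ge2$. Put $U'=U\cap U_0^\perp$ and $r=\dim U'$. Suppose that $a,\Lambda>0$ satisfy $\eta:=3200k^7a/\Lambda<1$ and that

- **(H1)** $A_t\succeq\Lambda(I-P_U)$ for every $t$;
- **(H2)** for every unit vector $u\in U'$ there is a $t$ with $\langle u,A_t^{-1}u\rangle\ge1/a$.

Then there are vectors $x_j=\psi_{t_j}\mathbf 1_{S_j}$, $j=1,\dots,r$, such that the sets with a common $t_j$ form a laminar family, and $Z=U_0+\operatorname{span}\{x_j\}$ satisfies

$$\|P_U-P_Z\|^2\le\eta,\qquad \langle x_j,A_{t_j}x_j\rangle\le\eta\,\|A_{t_j}\|\operatorname{dist}(x_j,U_0)^2 .$$

The proof uses three known devices: the step approximation of Kwok et al. [10, Lemma 3.1], selection by maximal volume [14], and uncrossing in the spirit of [15]. Rounding each eigenvector separately would create far too many cells. We instead select $r$ cuts from all layers together, uncross them within each layer, and select again.

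**Remark (unequal degrees).** Suppose that layer $t$ has its own degree matrix $D_t$. The argument of Section A.2 with $U_0=\{0\}$ then gives $\|P_U-P_Z\|^2\le\eta$ for a space $Z$ spanned by $k$ weighted indicators.

- For $p<0$ these have the form $D_t^{1/2}\mathbf 1_S$, and $\lambda_1$ replaces $\lambda_2$ in $g_p$.
- For $p\ge0$ they have the form $\psi\mathbf 1_S$, where $\psi$ consists of the positive bottom eigenvectors of the irreducible blocks of the matrix $A$ used there.

## A Proofs

Section A.1 proves Proposition 1, and Section A.2 deduces Theorem 1. Section A.3 proves Lemma 1, Theorem 2(4) and Theorem 3(1, 3). Section A.4 proves the remaining statements.

Besides the min-max principle, we use three standard facts [16].

- Inversion reverses the order $\succeq$ on positive definite matrices.
- If $A\succeq B\succeq0$ and $0<s\le1$, then $A^s\succeq B^s$ (Löwner–Heinz).
- The Rayleigh quotients of $j$ orthogonal vectors sum to at least the sum of the $j$ smallest eigenvalues (Ky Fan).

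### A.1 Proof of Proposition 1

If $A$ is $\psi$-admissible, then

$$\langle\psi f,A(\psi g)\rangle=\sum_{v<v'}w_{vv'}(f_v-f_{v'})(g_v-g_{v'})+\sum_v\omega_vf_vg_v,\tag{1}$$

where $w_{vv'}=-A_{vv'}\psi_v\psi_{v'}\ge0$ and $\omega_v=\psi_v(A\psi)_v\ge0$. In particular $A\succeq0$.

**Lemma 2.** The $\psi$-admissible matrices form a closed convex cone containing $I$. If $A$ belongs to it, so do $A(A+sI)^{-1}$, $A^q$ and $\log(I+A/s)$, for $s>0$ and $0<q\le1$.

*Proof.* The first claim is clear. For large $c$, the matrix $M=(c-s)I-A$ is entrywise nonnegative and has norm less than $c$. Hence $(A+sI)^{-1}=(cI-M)^{-1}$ is entrywise nonnegative, by its Neumann series. So $A(A+sI)^{-1}=I-s(A+sI)^{-1}$ has nonpositive off-diagonal entries, and it maps $\psi$ to $(A+sI)^{-1}A\psi\ge0$. The other claims follow from

$$x^q=\frac{\sin\pi q}{\pi}\int_0^\infty\frac{x}{x+z}\,z^{q-1}dz\quad(0<q<1),\qquad \log\Big(1+\frac xs\Big)=\int_s^\infty\frac{x}{x+z}\frac{dz}{z}.\qquad\square$$

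Call a finite family of vectors *$\alpha$-spanning*, for $\alpha>0$, if every unit $u\in U'$ has $\langle u,b\rangle^2\ge\alpha$ for some member $b$.

**Lemma 3.** An $\alpha$-spanning family contains $b_1,\dots,b_r$ such that $\sum_j|\langle u,b_j\rangle|\ge\sqrt\alpha$ for every unit $u\in U'$.

*Proof.* The projections of the family span $U'$. Choose $b_1,\dots,b_r$ so that their projections onto $U'$ span the largest volume. By Cramer's rule, every member $b$ satisfies $P_{U'}b=\sum_j\xi_jP_{U'}b_j$ with all $|\xi_j|\le1$. Hence $|\langle u,b\rangle|\le\sum_j|\langle u,b_j\rangle|$. $\square$

We now prove the proposition. Rescale the $A_t$ so that $a=1$. Then $\Lambda>3200k^7\ge6400k^4$. Put

$$B_t=\Lambda A_t(A_t+\Lambda I)^{-1}=\Lambda I-\Lambda^2(A_t+\Lambda I)^{-1}.$$

This matrix is positive definite and $\psi_t$-admissible. By (H1),

$$\tfrac\Lambda2(I-P_U)\preceq B_t\preceq\Lambda I,\qquad B_t^{-1}\succeq A_t^{-1}.\tag{2}$$

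For nonempty $S$ define

$$\mathcal E_t(x)=\langle x,B_tx\rangle,\qquad \partial_t(S)=\mathcal E_t(\psi_t\mathbf 1_S),\qquad b_{t,S}=\frac{\psi_t\mathbf 1_S}{\sqrt{\partial_t(S)}}.$$

By (2),

$$\operatorname{dist}(b_{t,S},U)^2\le2/\Lambda.\tag{3}$$

We omit the index $t$ when it is fixed.

**Step 1: the family of all $b_{t,S}$ is $1/(400k)$-spanning.**

Let $u\in U'$ be a unit vector, and take $t$ from (H2). The vector $x=B^{-1}u/\sqrt{\langle u,B^{-1}u\rangle}$ has $\mathcal E(x)=1$ and $\langle u,x\rangle\ge1$. By (1), its positive and negative parts have energy at most $1$. One of them, say $y=\psi f$ with $f\ge0$, satisfies $|\langle u,y\rangle|\ge1/2$.

We round $f$ as in [10]. Let $\beta=3/(k\Lambda)$ and $s_0=0$. Given $s_{j-1}<\max f$, put

$$f_j=\max\{0,\min\{f-s_{j-1},\,s_j-f\}\}.$$

Here $s_j$ is the least number in $(s_{j-1},\max f]$ with $\|\psi f_j\|^2=\beta$, or $s_j=\max f$ if there is none. By continuity, $\|\psi f_j\|^2\le\beta$ in either case. Stop when $s_j=\max f$.

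The $f_j$ have disjoint supports, and

$$\sum_j|f_j(v)-f_j(v')|\le|f(v)-f(v')|,\qquad \sum_jf_j\le f.$$

So (1) gives $\sum_j\mathcal E(\psi f_j)\le1$. By (2), the $(k+1)$-st smallest eigenvalue of $B$ is at least $\Lambda/2$. If the procedure had not stopped after $2k$ steps, Ky Fan's inequality would give $1/\beta\ge k\Lambda/2$, which is false. So it stops after at most $2k$ steps.

Round each value of $f$ to a nearest $s_j$, obtaining $\tilde f$, and let $\tilde y=\psi\tilde f$. Then $\|y-\tilde y\|^2\le2k\beta=6/\Lambda$. Using $\Lambda\ge96$ and $B\preceq\Lambda I$, we get

$$|\langle u,\tilde y\rangle|\ge\tfrac14,\qquad \sqrt{\mathcal E(\tilde y)}\le1+\sqrt6<\tfrac72 .$$

The level sets $S_j=\{\tilde f\ge s_j\}$ give $\tilde y=\sum_j\xi_jb_{S_j}$, with at most $2k$ terms and $\xi_j\ge0$. These sets are nested, so (1) shows that $\langle b_{S_i},Bb_{S_j}\rangle\ge0$. Hence $\sum_j\xi_j^2\le\mathcal E(\tilde y)$. By Cauchy–Schwarz,

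$$\tfrac14\le\tfrac72\sqrt{2k}\,\max_j|\langle u,b_{S_j}\rangle|.$$

So some $j$ has $\langle u,b_{S_j}\rangle^2\ge1/(392k)$, which proves Step 1.

**Step 2: there are laminar families $\mathcal F_t$ such that $\{b_{t,Q}:Q\in\mathcal F_t,\ 1\le t\le T\}$ is $1/(1600k^5)$-spanning.**

By Step 1 and Lemma 3, some $r\le k$ of the vectors $b_{t,S}$ form a $1/(400k^3)$-spanning family. Fix $t$, and list the chosen sets of that layer as $S_1,S_2,\dots$ in nondecreasing order of $\partial_t$. Let $\mathcal P_j$ be the partition of $V$ generated by $S_1,\dots,S_j$. Let $\mathcal F_t$ consist of all cells of all the $\mathcal P_j$. It is laminar because each partition refines the previous one.

Let $u\in U'$ be a unit vector. Choose $t$ and $j$ with $\langle u,b_{S_j}\rangle^2\ge1/(400k^3)$, and let $\mathcal Q$ be the set of cells of $\mathcal P_j$ inside $S_j$. Two vertices in different members of $\mathcal Q$ are separated by some $S_i$ with $i<j$. So (1) gives

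$$\sum_{Q\in\mathcal Q}\partial(Q)\le\partial(S_j)+2\sum_{i<j}\partial(S_i)\le2k\,\partial(S_j).$$

Since $\sqrt{\partial(S_j)}\,b_{S_j}=\sum_Q\sqrt{\partial(Q)}\,b_Q$, Cauchy–Schwarz yields

$$\sum_{Q\in\mathcal Q}\langle u,b_Q\rangle^2\ge\frac1{800k^4}.\tag{4}$$

There may be exponentially many cells, but few of them matter. Call $Q$ *sparse* if $\partial(Q)<\frac\Lambda4\|\psi\mathbf 1_Q\|^2$. Since the cells are disjoint, (1) gives

$$\mathcal E\Big(\sum_Q\xi_Q\,\psi\mathbf 1_Q\Big)\le2\sum_Q\xi_Q^2\,\partial(Q).$$

Thus every nonzero $x$ in the span of the sparse cells has $\mathcal E(x)<\frac\Lambda2\|x\|^2$. By (2), this span meets $U^\perp$ trivially, so at most $k$ cells are sparse.

By Bessel's inequality, the other cells contribute at most $4/\Lambda\le1/(1600k^4)$ to (4). Hence some sparse cell has $\langle u,b_Q\rangle^2\ge1/(1600k^5)$.

**Step 3: the final selection.**

Apply Lemma 3 to the family from Step 2, obtaining $b_j=b_{t_j,S_j}$ for $j=1,\dots,r$. Sets from the same layer are laminar, and

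$$\sum_j\langle u,b_j\rangle^2\ge\frac1{1600k^6}\qquad\text{for every unit }u\in U'.$$

Since $\dim U'=r$, the map $u\mapsto(\langle u,b_j\rangle)_j$ and its adjoint have the same smallest singular value. Therefore

$$\Big\|P_{U'}\sum_j\xi_jb_j\Big\|^2\ge\frac{\|\xi\|^2}{1600k^6}\qquad(\xi\in\mathbb R^r).\tag{5}$$

In particular $\dim Z=k$. For $z=u_0+\sum_j\xi_jb_j$ with $u_0\in U_0$, (3) and (5) give

$$\operatorname{dist}(z,U)^2\le\frac{2k}\Lambda\|\xi\|^2\le\eta\|z\|^2 .$$

Subspaces of equal dimension satisfy $\|P_U-P_Z\|=\|(I-P_U)P_Z\|$, so $\|P_U-P_Z\|^2\le\eta$.

Finally, (5) with a coordinate vector $\xi$ gives $\partial_{t_j}(S_j)\le1600k^6\operatorname{dist}(x_j,U_0)^2$. By (H1) we have $\|A_t\|\ge\Lambda$, and hence $A_t\preceq(2\|A_t\|/\Lambda)B_t$. Together these give the bound on $\langle x_j,A_{t_j}x_j\rangle$. $\square$

### A.2 Proof of Theorem 1

Take $\psi=\chi_V$ and $U_0=\operatorname{span}\{\psi\}$. Every $L^{(t)}$ is $\psi$-admissible and has spectrum in $[0,2]$. The matrices $A_t$ and $A$ below are admissible by Lemma 2. In each case we verify (H1) and (H2) with $a/\Lambda=g_p$.

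*Negative powers.* Let $q=-p$ and $X_t=T^{1/q}(L^{(t)}+\varepsilon I)$, so that $\sum_tX_t^{-q}=L_p^{-q}$. Then

$$X_t^q\succeq L_p^q\ \text{ for all }t,\qquad \max_t\langle u,X_t^{-q}u\rangle\ge\frac1{T\lambda_k^q}\ \text{ for all unit }u\in U.\tag{6}$$

If $q\le1$, take $A_t=X_t^q$, $\Lambda=\lambda_{k+1}^q$ and $a=T\lambda_k^q$.

If $q>1$, take $A_t=X_t-\kappa I$. This is a positive combination of $L^{(t)}$ and $I$, because $\kappa<\varepsilon$. Löwner–Heinz and (6) give $X_t\succeq L_p$. Hence (H1) holds with $\Lambda=\lambda_{k+1}-\kappa$.

On the invariant subspace $\psi^\perp$, the eigenvalues of $X_t$ are at least $\lambda_2\ge\varepsilon$. The function $(x-\kappa)x^{-q}$ has derivative $(1-q)(x-\varepsilon)x^{-q-1}$, so it is nonincreasing for $x\ge\varepsilon$. Therefore

$$X_t^{-q}\preceq(\lambda_2-\kappa)\lambda_2^{-q}A_t^{-1}\quad\text{on }\psi^\perp .$$

By (6), (H2) holds with $a=T(\lambda_2-\kappa)(\lambda_k/\lambda_2)^q$.

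*Nonnegative powers.* We use the single matrix $A=\frac1T\sum_th(L^{(t)})$, with the following choices.

| range | $h(x)$ | $a$ | $\Lambda$ |
|---|---|---|---|
| $p=0$ | $\log(1+x/\varepsilon)$ | $\log(\lambda_k/\varepsilon)$ | $\log(\lambda_{k+1}/\varepsilon)$ |
| $0<p\le1$ | $x^p$ | $\lambda_k^p$ | $\lambda_{k+1}^p$ |
| $p>1$ | $x$ | $\lambda_k$ | $2^{1-p}\lambda_{k+1}^p$ |

We claim that $A\succeq\Lambda(I-P_U)$ and that $\langle u,Au\rangle\le a$ for unit $u\in U$. In the first two rows this holds because $A$ equals $\log(L_0/\varepsilon)$ or $L_p^p$. In the third row, $x^p\le2^{p-1}x$ on $[0,2]$ gives $A\succeq2^{1-p}L_p^p$, and Jensen's inequality gives $\langle u,Au\rangle^p\le\langle u,L_p^pu\rangle\le\lambda_k^p$.

For $\tau>0$, Cauchy–Schwarz gives $\langle u,(A+\tau I)^{-1}u\rangle\ge1/(a+\tau)$. Apply Proposition 1 to $A+\tau I$ and let $\tau\downarrow0$. There are finitely many choices of sets, so one choice satisfies the conclusions for $A$ itself.

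*Conductance and counting.* Every matrix used above is $h(L^{(t)})$, or the average of these over $t$, for a nonnegative increasing concave function $h$ on $[0,2]$. Its norm is at most $h(2)$, and $h(x)\ge xh(2)/2$. Also

$$\operatorname{dist}(\chi_S,U_0)^2\le\min\{\operatorname{vol}S,\operatorname{vol}(V\setminus S)\}.$$

So the last inequality of Proposition 1 gives the conductance bounds.

A laminar family of $j$ sets generates at most $j+1$ cells, since the cell of a vertex is determined by the smallest member containing it, if any. Hence $S_1,\dots,S_{k-1}$ generate a partition $\mathcal P$ with at most $k$ cells if $p\ge0$, and at most $N(k,T)$ cells if $p<0$. As $Z\subset Z_{\mathcal P}$, the bounds on $\Delta_k$ and $\Delta_{N(k,T)}$ follow. $\square$

### A.3 Layers made of disjoint cliques

Given degrees $d_v$ and a partition $\mathcal P$, the *clique layer* of $\mathcal P$ has weight $d_vd_{v'}/\operatorname{vol}C$ when $v,v'$ lie in the same cell $C$, and weight zero otherwise. Its Laplacian is the projector $I-P_{Z_{\mathcal P}}$.

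Suppose that all layers have this form. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\bar L=\frac1T\sum_tL^{(t)}$. Any function of a projector is affine in it. So $L_p$ has the same ordered eigenvectors as $\bar L$, and

$$\lambda_j^p=(1-\mu_j)\varepsilon^p+\mu_j(1+\varepsilon)^p\quad(p\ne0),\qquad \lambda_j=\varepsilon(1+1/\varepsilon)^{\mu_j}\quad(p=0).\tag{7}$$

In particular, for $p<0$,

$$\gamma^{|p|}\to\frac{1-\mu_{k+1}}{1-\mu_k}\qquad\text{as }\varepsilon\to0.\tag{8}$$

*Proof of Lemma 1.* Let $(a_t)$ attain $N(k,T)$. Take unit degrees on $V=\{0,1\}\times\prod_t\{0,\dots,a_t\}$. Layer $t$ is the clique layer that groups vertices by their coordinate in $\{0,\dots,a_t\}$.

A mean-zero function of that coordinate has eigenvalue $0$ in layer $t$ and eigenvalue $1$ in the other layers. Hence $\mu_2=\dots=\mu_k=1-1/T$ and $\mu_{k+1}=1$, and (7) gives the stated eigenvalues.

The space $U$ consists of sums of functions of these single coordinates, whatever $p$ and $\varepsilon$ are. It embeds $V$ as $N(k,T)$ distinct points. So it lies in no $Z_{\mathcal P}$ with fewer cells. $\square$

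*Proof of Theorem 2(4).* Take unit degrees and the clique layers of the two perfect matchings of an $n$-cycle. Then $\bar L$ is a multiple of the cycle Laplacian. So $\mu_3<\mu_4$, and $U$ is spanned by $\mathbf 1$, $\cos(2\pi v/n)$ and $\sin(2\pi v/n)$. By (7), $\gamma=(1+1/\varepsilon)^{\mu_3-\mu_4}\to0$ as $\varepsilon\to0$. $\square$

*Proof of Theorem 3(1).* Take three vertices with degrees $(M,1,M)$, and the clique layers of $\{12|3\}$ and $\{1|23\}$. Their Laplacians are the projectors onto $(1,-\sqrt M,0)$ and $(0,-\sqrt M,1)$. With $\mu=1/(2M+2)$, the matrix $\bar L$ has eigenvalues $0,\mu,1-\mu$ and second eigenvector $(1,0,-1)/\sqrt2$. Checking the three partitions into two cells gives $\Delta_2=\mu$.

For $0\le p\le1$, (7) gives $g_p=\mu/(1-\mu)$. For $-1\le p<0$, (8) gives $g_p\to2\mu/(1-\mu)$ as $\varepsilon\to0$.

For $|p|>1$, replace both layers by their average, so that $L_p=\bar L+\varepsilon I$. Then $g_p=2^{p-1}\mu/(1-\mu)^p$ if $p>1$. If $p<-1$, then $g_p\to2\mu/(1-\mu)$ as $\varepsilon\to0$. In all cases, let $M\to\infty$. $\square$

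*Proof of Theorem 3(3).* Take the cube $\{\pm1\}^T$ with unit degrees, and add two vertices $v_\pm$ of degree $2^T$. Let $\sigma_t$ be the $t$-th coordinate on the cube, with $\sigma_t(v_\pm)=\pm1$. Layer $t$ is the clique layer of the partition by the value of $\sigma_t$.

The normalized vectors $D^{1/2}\sigma_t$ are orthogonal to $\chi_V$ and have pairwise inner products $2/3$. Hence, for $T\ge2$,

$$1-\mu_2=\frac{2T+1}{3T},\qquad 1-\mu_3=\frac1{3T}.$$

By (8), $\gamma^{|p|}\to1/(2T+1)$.

The second eigenvector is proportional to $D^{1/2}\frac1T\sum_t\sigma_t$. In mean square with respect to normalized volume, $\frac1T\sum_t\sigma_t$ differs by $1/(3T)$ from the function equal to $0$ on the cube and to $\pm1$ at $v_\pm$. That function takes three values on sets of equal volume, and its best two-valued approximation has relative squared error $1/4$. Thus $\Delta_2\ge1/4-o(1)$ as $T\to\infty$, which forces $C(T)=\Omega(T)$. $\square$

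### A.4 Two layers with slightly tilted eigenspaces

Let $R$ be an $n_2\times n_1$ matrix with $R\mathbf 1=0$. Scale it so that

$$R_1=\tfrac1{n_1}\mathbf 1\mathbf 1^\top+\tfrac12R,\qquad R_2=\tfrac1{n_1}\mathbf 1\mathbf 1^\top-\tfrac12R$$

are nonnegative, and hence row-stochastic.

For small $\delta>0$, take $n_1$ heavy vertices of degree $\delta^{-2}$ and $n_2$ light vertices of degree $1$. In layer $t$, join light vertex $j$ to heavy vertex $i$ with weight $R_t(j,i)$. Loops at the heavy vertices supply the remaining degree. Then

$$L^{(t)}=\begin{pmatrix}0&-\delta R_t^\top\\-\delta R_t&I\end{pmatrix}+O(\delta^2),\qquad (L^{(t)})^2=L^{(t)}+O(\delta^2).$$

Below, the positive constants $c$ and $C$ depend only on $R$. Every eigenvalue of $L^{(t)}$ lies within $\theta=C\delta^2$ of $0$ or $1$. Let $E_t$ be the spectral projector for the eigenvalues near $1$, and put $F_t=I-E_t$. Then $E_t=L^{(t)}+O(\delta^2)$, so $\operatorname{rank}E_t=n_2$ and $\operatorname{rank}F_t=n_1$. Define

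$$e_+(x)=\|E_1x\|+\|E_2x\|,\qquad e_-(x)=\|F_1x\|+\|F_2x\|.$$

**Lemma 4.** For every unit vector $x$,

$$\operatorname{dist}(x,\ker R\oplus\{0\})\le C\big(e_+(x)/\delta+\delta\big),\tag{9}$$

$$\operatorname{dist}(x,\{0\}\oplus\ker R^\top)\le C\big(e_-(x)/\delta+\delta\big).\tag{10}$$

*Proof.* Write $x=(y,z)$. The second block of $E_tx$ is $z-\delta R_ty+O(\delta^2)$. This gives $\|z\|\le e_+(x)+C\delta$. Subtracting the blocks for $t=1,2$ gives $\delta\|Ry\|\le e_+(x)+C\delta^2$. Since $\operatorname{dist}(y,\ker R)\le C\|Ry\|$, (9) follows.

The first block of $F_tx$ is $y+\delta R_t^\top z+O(\delta^2)$, and the same argument gives (10). $\square$

*Proof of Theorem 2(1).* Take $n_1=r$, $n_2=r-k$ and $R$ with $\ker R=Y$.

The space $\ker E_1\cap\ker E_2$ has dimension at least $n_1-n_2=k$, and the Rayleigh quotient of $L_p^p$ on it is at most $\theta^p$. Hence $\lambda_k\le\theta$.

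For every $x$,

$$e_+(x)^2\le4(1-\theta)^{-p}\langle x,L_p^px\rangle .\tag{11}$$

By (9), unit vectors orthogonal to $Y\oplus\{0\}$ have $e_+(x)\ge c\delta$. Therefore

$$\lambda_k=O(\delta^2),\qquad\lambda_{k+1}=\Omega(\delta^{2/p}),\tag{12}$$

and $\gamma\to0$ because $p>1$.

For unit $x\in U$, (11) gives $e_+(x)=O(\delta^p)=o(\delta)$. By (9) and equality of dimensions, $U\to Y\oplus\{0\}$. $\square$

*Proof of Theorem 2(2).* Take $n_1=s+1$, $n_2=r$ and $R$ with range $Y$. Put $q=-p$ and $Z=\mathbb R^{s+1}\oplus Y$. Then $\dim Z=k$ and $Z^\perp=\{0\}\oplus\ker R^\top$. For every $x$,

$$e_-(x)^2\le4(\theta+\varepsilon)^q\langle x,L_p^{-q}x\rangle .\tag{13}$$

By (10), unit vectors in $Z$ have $e_-(x)\ge c\delta$. With (13), this gives

$$\lambda_k\le(\theta+\varepsilon)(C/\delta^2)^{1/q}.\tag{14}$$

The ranges of $F_1$ and $F_2$ both contain $\chi_V$, so their sum has dimension at most $2n_1-1=k$. On its orthogonal complement, the Rayleigh quotient of $L_p^{-q}$ is at most $(1-\theta+\varepsilon)^{-q}$. Using (13) again, we obtain

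$$\lambda_{k+1}\ge1-\theta+\varepsilon,\qquad e_-(x)^2\le4\Big(\frac{\theta+\varepsilon}{1-\theta+\varepsilon}\Big)^q\quad\text{for unit }x\perp U.\tag{15}$$

Choose $\varepsilon=\delta^2$. Since $q>1$, we get $\gamma=O(\delta^{2-2/q})\to0$, and $e_-(x)=O(\delta^q)=o(\delta)$ for unit $x\perp U$. By (10), $U^\perp\to Z^\perp$, so $U\to Z$. $\square$

*Proof of Theorem 2(3).* Scale $y$ so that $|y_j|\le1/2$. Take $V=\{\pm\}\times\{1,\dots,r\}$ with unit degrees. Start with $1-\delta$ times the clique layer of the two sides. Add an edge between $(+,j)$ and $(-,j)$, of weight $\delta(\frac12+y_j)$ in layer 1 and $\delta(\frac12-y_j)$ in layer 2. Complete the degrees with loops.

Let $H=I-\frac1r\mathbf 1\mathbf 1^\top$. On vectors $(x,x)$, both Laplacians act as $(1-\delta)H$. On vectors $(x,-x)$, they act as

$$(1-\delta)H+\delta I\pm2\delta\operatorname{diag}(y).$$

All eigenvalues therefore lie within $\theta=C\delta$ of $0$ or $1$, where constants now depend only on $y$. Define $F_t$ and $e_-$ as before.

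By first-order perturbation of the simple eigenvalue $0$ of $H$, the range of $F_t$ is spanned by $(\mathbf 1,\mathbf 1)$ and $(v_t,-v_t)$, where

$$v_1=\mathbf 1-2\delta y+O(\delta^2),\qquad v_2=\mathbf 1+2\delta y+O(\delta^2).$$

Let $Z$ be the claimed limit. Taking the sum and the difference of $v_1$ and $v_2$ shows that

$$\operatorname{dist}(x,Z^\perp)\le C\big(e_-(x)/\delta+\delta\big)\qquad\text{for unit }x.$$

The two ranges span at most three dimensions. Hence (13)–(15) hold with this $\theta$. Choose $\varepsilon=\delta$. Since $q>2$, we get $\gamma=O(\delta^{1-2/q})\to0$, and $e_-(x)=O(\delta^{q/2})=o(\delta)$ for unit $x\perp U$. So $U\to Z$. $\square$

*Proof of the last statement of Theorem 2.* The constants in (13)–(15) do not depend on $q$ or $\varepsilon$. In either construction, take $\delta=1/q$ and $\varepsilon=\log(1+q)$, and let $q\to\infty$.

By (14), $\lambda_k-\varepsilon=O(\log^2q/q)$. By (15), $\lambda_{k+1}-\varepsilon\ge1-o(1)$, and $e_-(x)\le2e^{-cq/\log q}=o(\delta)$ for unit $x\perp U$. So again $U\to Z$. $\square$

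*Proof of Corollary 1.* The upper bounds follow from Theorem 1. For $p<0$, the lower bound is Lemma 1. For $p>0$, we have $\Delta_{k-1}=1$ by dimension, while identical layers with $k$ components have $\gamma=0$.

For the remaining powers, fix $m$ and take $k=3$. If $p=0$, use Theorem 2(4) with $n>m$. If $|p|>1$, use Theorem 2(1) or 2(2), with $Y$ containing a vector that has more than $m$ distinct entries. The vertices carrying $Y$ have equal degrees, so on them every vector of $Z_{\mathcal P}$ takes at most $|\mathcal P|$ values. Hence $\liminf\Delta_m>0$ although $\gamma\to0$. $\square$

*Proof of Theorem 3(2).* Use the sequences from the previous proof, for which $\liminf\Delta_m>0$. Let $0\le\rho<|p|$ be the lowered exponent.

If $p>1$, then (12) gives

$$\lambda_k/\lambda_{k+1}^{\rho}=O(\delta^{2-2\rho/p})\to0.$$

If $p<-1$, then $\lambda_2\ge\varepsilon=\delta^2$. Also $\lambda_2=O(\delta^2)$, because $L_p^{-q}\succeq\frac12(\theta+\varepsilon)^{-q}F_1$ and $\operatorname{rank}F_1\ge2$. By (14) and (15),

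$$\frac{\lambda_2-\kappa}{\lambda_{k+1}-\kappa}\Big(\frac{\lambda_k}{\lambda_2}\Big)^{\rho}=O(\delta^{2-2\rho/q})\to0 .$$

In both cases the modified gap tends to zero while $\Delta_m$ does not. $\square$
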